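\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{url}

\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\1}{\mathds{1}}
\newcommand{\hb}{\widehat b}

\begin{document}

\title[Finite-Sample Guarantees for Exceedance Times]{Finite-Sample Guarantees for Dynamic Exceedance Times and the Exact Price of Assuming Only Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A design level computed from a single record is called safe if, for every stationary process, it is exceeded during a given lifetime with probability at most $\delta$. The guarantee must hold at the actual record length and without any mixing assumption. It extends to known time-dependent transformations of stationary processes.

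We construct a safe level which is consistent under ergodicity alone, and we determine exactly how much precision safety costs. Under weak dependence the usual ergodic estimator has an asymptotically standard normal error $N_1$. In the same units our level has error $N_1+\sqrt3\max(N_2,0)$, where $N_2$ is an independent standard normal variable. No safe level has a smaller asymptotic minimax risk in $L^p$, for any $p>1$. In particular, replacing independence by stationarity in the guarantee multiplies the best mean squared error by exactly $5/2$.
\end{abstract}

\maketitle


\section{Introduction}

In structural reliability a record of wind speeds or wave heights is used to choose a level that a structure must withstand. The level should be exceeded during the lifetime of the structure with probability at most $\delta$. Requirements of this kind underlie return levels, design life levels \cite{RK} and environmental contours \cite{HVN}. They are statements about exceedance times, and they are sensitive to serial dependence and non-stationarity.

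Sande \cite{Sande} proposed to estimate the distribution of exceedance times without a model, assuming only that the process is a deterministic transformation of an ergodic one. Under moment conditions this gives consistent estimators. The accompanying error bounds rely on strong mixing and on a normal approximation, whose accuracy for a given record is unknown. This cannot be repaired by a universal convergence rate, since the ergodic theorem has none \cite{Krengel}. It is therefore natural to ask what stationarity alone can guarantee for a finite record, and how much precision such a guarantee costs when the data turn out to be well behaved.

This article answers both questions for design levels. Consider first a lifetime of one time step. Call a level $\hb$, computed from $X_{-T},\dots,X_{-1}$, \emph{safe} if $\PP(X_0>\hb)\le\delta$ for every stationary process $X$. We prove that
\begin{equation}\label{eq:intro}
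 \inf_{\hb\text{ safe}}\ \sup_{F}\ \E_F\Big[\big(1-F(\hb)-\delta\big)^2\Big]
 =\Big(\frac52+o(1)\Big)\frac{\delta(1-\delta)}{T}
\end{equation}
whenever $\delta T\to\infty$ and $\limsup\delta<1$. Here $\E_F$ refers to independent observations with a continuous distribution function $F$. If the guarantee is only required for independent data, then an order statistic achieves the constant $1$. Protection against every form of stationary dependence thus costs a factor $5/2$ in record length. The same rule has the same factor for rapidly mixing data, and the result extends to longer lifetimes. The optimal rule extrapolates an apparent upward trend in the record and ignores a downward one.

Finite-sample prediction bounds for independent or exchangeable data go back to Wilks \cite{Wilks} and are the subject of conformal prediction \cite{VGS}. Extensions to dependent data bound the loss of coverage by mixing coefficients or by a distance from exchangeability \cite{BCRT,BP,CWZ,OORR}. These bounds are not uniformly small over stationary processes. A different line of work, begun by Gibbs and Cand\`es \cite{GC}, controls the long-run frequency of errors along every sequence. Its efficiency is studied in \cite{ABB,Srinivas,Zaffran}. Running such a method for a random length of time, as in online-to-batch conversion \cite{CCG}, gives a guarantee for stationary data, and one of our two safety checks uses this idea. Our main contribution is the optimal precision. To our knowledge, neither the constant in \eqref{eq:intro} nor the fact that it lies strictly between $1$ and $\infty$ was known.

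Both halves of the proof rest on telescoping sums. For the upper bound, we show that the excess errors of a trend-corrected quantile are nearly the increments of an observable statistic. This permits a backtest which enforces safety and almost never intervenes for weakly dependent data. For the lower bound, we loop finite sequences, as \cite{Sande} does for a different purpose, to show that every safe rule satisfies a pointwise telescoping inequality. We then integrate that inequality against \emph{signed} mixtures of linear trends.

Section~\ref{sec:std} collects the standard results that we use. Safe levels are defined and constructed in Section~\ref{sec:safe}. Their precision, including \eqref{eq:intro}, is the subject of Section~\ref{sec:precision}. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Standard Results for Stationary Processes}\label{sec:std}

Processes are indexed by $\Z$ and take values in $\R^d$. Stationary always means strictly stationary. We write $x^+=\max(x,0)$ and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. Intervals of time consist of integers, and empty sums are zero.

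\begin{defi}
For a process $V$ and a sequence $\beta=\{\beta_s\}_{s\ge0}$ of Borel sets, let
$$\tau_\beta(V,t)=\inf\{s\ge0:V_{t+s}\in\beta_s\}.$$
If $d=1$ and $\beta_s=(b,\infty)$ for all $s$, we write $\tau_b(V,t)$ and call it an exceedance time.
\end{defi}

\begin{defi}
The strong mixing coefficient $\alpha(X,s)$ of a stationary process is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over $A\in\sigma(X_t:t\le0)$ and $A'\in\sigma(X_t:t\ge s)$. We call $X$ rapidly mixing if $\alpha(X,s)=O(s^{-p})$ for every $p$.
\end{defi}

\begin{thm}[{See \cite[Chapters 1, 2 and 4]{Rio}}]\label{thm:mix}
Two random variables which are bounded by $1$ and measurable with respect to the two $\sigma$-algebras above have covariance at most $4\alpha(X,s)$ in absolute value.

Let $\eta$ be a bounded, centred, stationary and rapidly mixing real process, and put $S_j=\sum_{t=0}^{j-1}\eta_t$. Then $\E[S_j^2]/j$ converges to some $\sigma^2<\infty$, and $\|S_j\|_p=O(\sqrt j)$ for every $p$. Moreover, $\{S_{\lfloor xj\rfloor}/\sqrt j\}_{0\le x\le1}$ converges in distribution to $\sigma$ times a Brownian motion.
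\end{thm}

\begin{thm}[{Bernstein and Rosenthal, see \cite{BLM}}]\label{thm:bern}
Let $S$ be a finite sum of independent centred variables bounded by $1$, and let $v=\E[S^2]$. For $x>0$ and $p\ge1$,
$$\PP(|S|>x)\le2\exp\Big(-\frac{x^2}{2v+2x}\Big),\qquad \|S\|_p\le C_p(1+\sqrt v).$$
\end{thm}

\section{Safe Design Levels}\label{sec:safe}

We observe $X_{-T},\dots,X_{-1}$. Fix a risk $\delta\in(0,1)$, a lifetime $n\ge1$ and a Borel function $\psi:(\R^d)^n\to\R$. Define the \emph{scores} and their tail function by
$$Z_t=\psi(X_t,\dots,X_{t+n-1}),\qquad \pi(b)=\PP(Z_0>b).$$
The main example is $d=1$ and $\psi=\max$, for which $Z_0>b$ means $\tau_b(X,0)<n$. The scores $Z_{-T},\dots,Z_{-n}$ are observed. The effective size of the record is
$$k=\delta T/n.$$

\begin{defi}
A rule is a Borel function $\hb$, with values in $[-\infty,\infty]$, of the record and an independent uniform random variable. It is safe if
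$$\PP(Z_0>\hb)\le\delta\qquad\text{for every stationary process }X.$$
\end{defi}

The probability is taken over both the record and the future. The value $\hb=\infty$ means that the rule declines to certify a level.

\begin{rem}
For $\psi=\max$, no rule which is bounded by the largest observation is safe. Indeed, repeat the sequence $1,2,\dots,L$ periodically and start it at a uniformly chosen point. This process is stationary and ergodic, and such a rule fails with probability at least $1-T/L$.
\end{rem}

\begin{rem}
One might instead ask for a lower confidence bound $\widehat\EE$ for the return period $\EE_b=\E[\tau_b(X,0)]$. Such bounds cannot be both valid and consistent, for the reason found in \cite{BS}. Suppose that $\PP(\widehat\EE>\EE_b)\le\gamma$ for all stationary processes, and let $0<c<1$. The process which equals $X$ with probability $c$, and is otherwise constantly $b+1$, has return period $c\EE_b$. Hence $\PP(\widehat\EE>c\EE_b)\le\gamma/c$ for every $X$ and every $T$. This is why we guarantee the outcome and not the parameter.
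\end{rem}

\subsection{Stationary Case}

We first show how to make an arbitrary proposal safe. Choose positive integers $m,W,D$ and a number $H\ge0$ with
\begin{equation}\label{eq:param}
 2H+n\le\delta W,\qquad D\ge4W,\qquad m+W+D+2n\le T,
\end{equation}
and put $B=\delta W(1-4W/D)$. Let $q_t\in[-\infty,\infty]$ and $h_t\in[-H,H]$ be Borel functions of $X_{t-m},\dots,X_{t+n-2}$, the same functions for every $t$. These observations determine $Z_{t-m},\dots,Z_{t-1}$. The latest proposed level available at time $t$ is $q_{t+1-n}$, and its error indicator is
$$e_t=\1(Z_t>q_{t+1-n}).$$
We say that a time $s$ is \emph{flagged} if
\begin{equation}\label{eq:flag}
 \sum_{r=s-W}^{s-1}e_r>\delta W+h_s-h_{s-W}.
\end{equation}
Let $J$ be uniform on $\{0,\dots,W-1\}$ and independent of $X$. Consider two checks.
\begin{itemize}
\item[(C1)] No time $s$ with $1-n-D<s\le1-n$ is flagged.
\item[(C2)] $n+\sum_{r=-J}^{-n}e_r\le B$.
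\end{itemize}
By \eqref{eq:param}, both can be evaluated from the record.

\begin{thm}\label{thm:safe}
Let $\hb=q_{1-n}$ if at least one of \textup{(C1)} and \textup{(C2)} holds, and let $\hb=\infty$ otherwise. Then $\hb$ is safe, for every choice of $q$ and $h$.
\end{thm}

The proposal $q$ may come from any fitted model, such as the Gaussian copula models assessed in \cite{Sande}. We now make the choice that will prove optimal. For $0\le x<1$, let $Q_t(x)$ be the $(\lfloor xm\rfloor+1)$-th largest of $Z_{t-m},\dots,Z_{t-1}$. Put $Q_t(x)=\infty$ for $x<0$. For $1\le j\le m$ define
$$w_j=3-\frac{6j-3}{m},\qquad K_j=K\Big(\frac{j-1}m\Big),\quad\text{where } K(x)=(1-x)(1-3x),$$
and let $\widehat\eta_{t,j}=\1(Z_{t-j}>Q_t(\delta))-\delta$.

\begin{defi}\label{def:rule}
For $k\ge100$, let
$$W=\lceil Tk^{-0.1}/20\rceil,\qquad D=\lceil4Wk^{0.05}\rceil,\qquad m=T-W-D-2n,$$
$H=\delta W/4$ and $\epsilon=\delta k^{-0.52}$. These values satisfy \eqref{eq:param}. Put
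$$\widehat\lambda_t=\frac1m\sum_{j=1}^mw_j\widehat\eta_{t,j},\qquad q_t=Q_t\big(\delta-\widehat\lambda_t^{\,+}-\epsilon\big),$$
and let $h_t$ be $\sum_{j=1}^mK_j\widehat\eta_{t,j}$ truncated to $[-H,H]$. The trend rule $b^*$ is the resulting rule of Theorem~\ref{thm:safe}. For $k<100$ we put $b^*=\infty$.
\end{defi}

The weights $1+w_j$ discretise the kernel $4-6x$, which extrapolates a least squares line to the end of the data. Thus $\widehat\lambda_t$ estimates how far the present exceedance rate lies above its average over the record. The rule depends on the scores only through their order. Its exponents were chosen to keep the proofs short, and are not tuned for short records.

\begin{thm}\label{thm:cons}
The trend rule is safe for all $T$, $n$, $\delta$ and $\psi$. If $n$, $\delta$ and $\psi$ are fixed, $X$ is ergodic and $\pi$ is continuous, then $\pi(b^*)\to\delta$ in probability as $T\to\infty$. In particular $\PP(b^*=\infty)\to0$.
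\end{thm}

\subsection{Non-Stationary Case}

As in \cite{Sande}, let $V$ be a possibly non-stationary process such that $X_t=G_t(V_t)$ is stationary, for known injective Borel maps $G_t$. Write $G_t^{-1}$ for a Borel left inverse. Let $y_s$ be a real Borel response function for each $s\ge0$, and put $\beta^b_s=\{v:y_s(v)>b\}$. Different scores give different guarantees for $V$.

\begin{prop}\label{prop:nonstat}
Let $\ell_t$ be uniform on $\{1,\dots,n\}$ and $\omega_t$ uniform on $(0,1)$, all independent of each other and of $X$. Append them to $X_t$ as further coordinates. Let $\hb$ be a safe rule for the score indicated.
\begin{itemize}
\item[(i)] If $Z_t=\max_{0\le s<n}y_s(G_s^{-1}X_{t+s})$, then $\PP(\tau_{\beta^{\hb}}(V,0)\ge n)\ge1-\delta$.
\item[(ii)] If $Z_t=\max_{0\le s<\ell_t}y_s(G_s^{-1}X_{t+s})$, then $\E[\min(\tau_{\beta^{\hb}}(V,0),n)]\ge(1-\delta)n$.
\item[(iii)] Fix any $\beta$ and put $\beta'_s=G_s(\beta_s)$. If $Z_t=-\min(\tau_{\beta'}(X,t),n)-\omega_t$, then $\PP(\tau_\beta(V,0)\ge\lfloor-\hb\rfloor)\ge1-\delta$.
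\end{itemize}
\end{prop}

\begin{proof}
In each case $\PP(Z_0\le\hb)\ge1-\delta$. In (i) this event is $\{\tau_{\beta^{\hb}}(V,0)\ge n\}$. In (ii) it is $\{\tau_{\beta^{\hb}}(V,0)\ge\ell_0\}$, and $\ell_0$ is independent of $(V,\hb)$. In (iii) it implies $\tau_\beta(V,0)+\omega_0\ge-\hb$, because $\tau_{\beta'}(X,0)=\tau_\beta(V,0)$.
\end{proof}

\section{Analysis of Precision}\label{sec:precision}

From now on $T\to\infty$. The quantities $n$, $\delta$, $\psi$ and the law of the stationary process $X$ may depend on $T$, subject to
\begin{equation}\label{eq:regime}
 k=\delta T/n\to\infty,\qquad\limsup\delta<1.
\end{equation}
We assume that $\pi$ is continuous, and measure the error of a rule by $\delta-\pi(\hb)$. Put
$$U_t=\pi(Z_t),\qquad\eta_t=\1(U_t<\delta)-\delta,\qquad S_j=\sum_{t=0}^{j-1}\eta_t,\qquad s_T=\frac{\|S_T\|_2}{T}.$$
Apart from the treatment of censoring, $s_T$ is the standard deviation of the ergodic estimator of $\pi(b)$ from \cite{Sande} at the ideal level, where $\pi(b)=\delta$. It will be our unit of error. The letters $N_1$ and $N_2$ denote independent standard normal variables.

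\subsection{The Error of the Trend Rule}

\begin{defi}\label{def:regular}
The sequence of score processes is regular if the following hold for every $p\ge1$.
\begin{itemize}
\item[(R1)] With $g=\lceil nk^{0.005}\rceil$, we have $\alpha(\{Z_{jg}\}_{j\in\Z},1)=O(T^{-p})$.
\item[(R2)] We have $\liminf s_T\sqrt k/\delta>0$ and $\max_{j\le T}\|S_j\|_p=O(Ts_T)$. Moreover, $\{S_{\lfloor xT\rfloor}/(Ts_T)\}_{0\le x\le1}$ converges in distribution to a Brownian motion.
\end{itemize}
\end{defi}

There are two main examples. First, let $n$, $\delta$, $\psi$ and $X$ be fixed, with $X$ rapidly mixing and $\lim Ts_T^2>0$. Regularity then follows from Theorem~\ref{thm:mix}. The second example allows the full range \eqref{eq:regime}.

\begin{defi}
In an independent storm model, $\psi=\max$, $X_{J'+ni}=\zeta_i$ for $i\in\Z$, and $X_t=0$ at all other times. Here the $\zeta_i$ are i.i.d.\ and positive with a continuous distribution, and $J'$ is independent and uniform on $\{0,\dots,n-1\}$.
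\end{defi}

For $n=1$ this is an i.i.d.\ sequence. In general each lifetime contains exactly one storm, so $\{Z_{jg}\}_j$ is i.i.d.\ for $g\ge n$. Up to an error of at most $2n$, the sum $S_j$ is $n$ times a sum of $\lfloor j/n\rfloor$ independent centred Bernoulli variables. Theorem~\ref{thm:bern} and Donsker's theorem for triangular arrays therefore show that storm models are regular, with
\begin{equation}\label{eq:stormvar}
 s_T^2\sim\delta(1-\delta)n/T.
\end{equation}

\begin{thm}\label{thm:upper}
Under \eqref{eq:regime}, for every regular sequence,
$$\frac{\delta-\pi(b^*)}{s_T}\longrightarrow N_1+\sqrt3\,N_2^+$$
in distribution, and all absolute moments converge.
\end{thm}

\subsection{Optimality}

The next theorem applies to all safe rules, including randomised rules and rules which are not based on ranks.

\begin{thm}\label{thm:lower}
Let $\psi=\max$ and $p>1$. Under \eqref{eq:regime}, every sequence of safe rules satisfies
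$$\liminf_{T\to\infty}\ \sup\ \E\left|\frac{\delta-\pi(\hb)}{s_T}\right|^p\ \ge\ \E\big|N_1+\sqrt3\,N_2^+\big|^p,$$
where the supremum is over independent storm models.
\end{thm}

\begin{cor}\label{cor:main}
Under the same assumptions, the trend rule is asymptotically minimax among safe rules for all $p>1$ simultaneously. In particular,
$$\inf_{\hb\textup{ safe}}\ \sup\ \E\big[(\pi(\hb)-\delta)^2\big]\sim\frac52\,\frac{\delta(1-\delta)n}{T},$$
and \eqref{eq:intro} holds.
\end{cor}

\begin{proof}
The law of $\pi(b^*)$ is the same in all storm models. For $n=1$ it is the same for all i.i.d.\ sequences with a continuous distribution. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:stormvar} and $\E[(N_1+\sqrt3N_2^+)^2]=1+3/2$.
\end{proof}

For comparison, let $n=1$ and let $\hb$ be the $j$-th largest observation, where $j=\lfloor\delta(T+1)\rfloor$. This rule meets the guarantee for exchangeable data. For i.i.d.\ data $\pi(\hb)$ has the $\mathrm{Beta}(j,T+1-j)$ law, which gives the constant $1$ in place of $5/2$.

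\begin{rem}
Assuming mixing without known constants does not lower the price. The proof of Theorem~\ref{thm:lower} uses safety only for periodic sequences with a uniform phase. Redraw that phase with a small probability at each step. The result is geometrically mixing, and its law on a given finite window is arbitrarily close in total variation to the original one. So the lower bound holds for every rule that meets the guarantee for all geometrically mixing processes.
\end{rem}

\begin{rem}
It matters that large errors are penalised. Take $q_t=Q_t(\delta)$ in Theorem~\ref{thm:safe}. The proofs below show that, for a fixed regular problem with ergodic $X$, the normalised error of this safe rule converges in distribution to $N_1$. The rule pays for safety by occasionally returning $\infty$, which convergence in distribution does not detect. Theorem~\ref{thm:lower} shows that such devices cannot improve on the trend rule in any $L^p$ with $p>1$.
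\end{rem}

\appendix
\section{Technical Results and Proofs}\label{sec:proofs}

We begin with safety, which follows from a deterministic count.

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Fix a path of $X$ and $i\in\{0,\dots,W-1\}$. Move the origin to each time $t$ in turn, and apply the rule with $J=(t-i)\bmod W$. Call $t$ \emph{clear} if (C1) holds at $t$, that is, if no time in $(t+1-n-D,\,t+1-n]$ is flagged. The rule fails at $t$ exactly when $e_t=1$ and one of the checks holds at $t$.

Consider a run $[u,v]$ of $\ell$ consecutive clear times. If $\ell>n$, put $j=\lceil(\ell-n)/W\rceil$. The times $v+1-n-aW$, for $0\le a<j$, lie in $[u,v+1-n]$ and are therefore not flagged. The corresponding sums in \eqref{eq:flag} cover $[u,v-n]$, and the increments of $h$ telescope. The run thus contains at most
\begin{equation}\label{eq:clear}
 \delta jW+2H+n\le\delta\ell+2\delta W
\end{equation}
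failures. The bound $\delta\ell+2\delta W$ also holds when $\ell\le n$, since $n\le\delta W$.

Next divide $\Z$ into the blocks $[i+aW,i+(a+1)W)$. The sum in (C2) at time $t$ runs from the start of the block of $t$ to $t-n$. Each block contains at most $B$ times at which both $e_t=1$ and (C2) hold, as is seen by applying (C2) at the last of them. A run of $\ell$ consecutive times which are not clear meets at most $\ell/W+2$ blocks. It therefore contains at most
\begin{equation}\label{eq:unclear}
 B(\ell/W+2)\le\delta\ell+2\delta W-4\delta W\ell/D
\end{equation}
failures. This is at most $\delta\ell-2\delta W$ when $\ell\ge D$.

Divide $[0,L)$ into maximal runs of the two kinds, which alternate. The times which are not clear form a union of intervals of length $D$. So each run of such times has length at least $D$, unless it is the first or last run in $[0,L)$. By \eqref{eq:clear} and \eqref{eq:unclear}, there are at most $\delta L+6\delta W$ failures in $[0,L)$.

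Now let $i$ be uniform and $X$ stationary. Each time then has failure probability $\PP(Z_0>\hb)$. Hence $L\,\PP(Z_0>\hb)\le\delta L+6\delta W$, and we let $L\to\infty$.
\end{proof}

We turn to the trend rule. Since $\pi$ is continuous, $U_t$ is uniform, and almost surely $Z_t>Z_r$ is equivalent to $U_t<U_r$ for all $r,t$. For an interval $I$ of times and an interval $I'\subseteq[0,1]$, write
$$\NN(I,I')=\#\{t\in I:U_t\in I'\}.$$
Its mean is $|I||I'|$. For $0\le x<1$ we have
\begin{equation}\label{eq:invert}
 \pi(Q_t(x))\le u\quad\Longleftrightarrow\quad\NN\big([t-m,t),[0,u]\big)>xm.
\end{equation}
We compare the statistics in Definition~\ref{def:rule} with
$$A_t=\frac1m\sum_{j=1}^m\eta_{t-j},\qquad\lambda_t=\frac1m\sum_{j=1}^mw_j\eta_{t-j},\qquad h^\circ_t=\sum_{j=1}^mK_j\eta_{t-j}.$$
Put $K_{m+1}=K(1)=0$. Direct computation gives $K_1=1$ and $K_j-K_{j+1}=(1+w_j)/m$. Consequently
\begin{equation}\label{eq:cob}
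 h^\circ_{t+1}-h^\circ_t=\eta_t-A_t-\lambda_t.
\end{equation}
We also have
\begin{equation}\label{eq:sums}
 \sum_{j=1}^mw_j=0,\qquad\sum_{j=1}^mK_j=\frac{m+1}{2m}\le1.
\end{equation}
Both weight sequences have bounded size and total variation, uniformly in $m$. By summation by parts, a sum with these weights is at most a constant times the largest unweighted partial sum in absolute value.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Safety follows from Theorem~\ref{thm:safe}. By the ergodic theorem, the empirical distribution function of $U_{-m},\dots,U_{-1}$ converges uniformly to the identity, almost surely. Hence $\sup_{0\le x<1}|\pi(Q_0(x))-x|\to0$ and $m^{-1}\sum_j|\widehat\eta_{0,j}-\eta_{-j}|\to0$. Summation by parts gives $\lambda_0\to0$. It follows that $\widehat\lambda_0\to0$ and $\pi(q_0)\to\delta$ almost surely.

The law of $q_t$ does not depend on $t$. For $\gamma>0$ we therefore have
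$$\PP\big(e_t\ne\1(U_t<\delta)\big)\le2\gamma+\PP\big(|\pi(q_0)-\delta|>\gamma\big),$$
so the left side tends to zero uniformly in $t$. Together with the ergodic theorem, this gives
$$\frac1W\max_{j\le W}\Big|\sum_{r=-j}^{-1}(e_r-\delta)\Big|\to0$$
in probability. Moreover $B/W\to\delta$, and $J/W$ is asymptotically uniform on $[0,1]$. Thus (C2) holds with probability tending to one, and on that event $b^*=q_{1-n}$.
\end{proof}

The limit law requires a quantitative bound on the counts $\NN$.

\begin{lemm}\label{lem:rect}
Assume \eqref{eq:regime} and \textup{(R1)}. For every $p\ge1$ and all intervals $I\subseteq[-T,0)$ and $I'\subseteq[0,1]$,
\begin{equation}\label{eq:mom}
 \big\|\NN(I,I')-|I||I'|\big\|_p\le C_pk^{0.005}\Big(n+\sqrt{n|I||I'|}\Big).
\end{equation}
Furthermore, there are events $\Omega_T$, with $\PP(\Omega_T^c)=O(k^{-p})$ for every $p$, on which
\begin{equation}\label{eq:rect}
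 \big|\NN(I,I')-|I||I'|\big|\le k^{0.01}\Big(n+\sqrt{n|I||I'|}\Big)
\end{equation}
for all such intervals with $I'\subseteq[0,2\delta]$.
\end{lemm}

\begin{proof}
We may take $p$ to be an even integer. Split $I$ into residue classes modulo $g$, and expand the $p$-th power of the centred count in one class. In each product, group equal indices and apply the covariance bound of Theorem~\ref{thm:mix} at most $p$ times. The $p$-th moment then differs from its value for independent variables by at most $4pT^p\alpha(\{Z_{jg}\}_j,1)=O(1)$. Each class has at most $|I|/g+1$ elements. By Theorem~\ref{thm:bern}, its centred count has norm at most $C_p(1+\sqrt{|I||I'|/g})$. Summing over the $g$ classes proves \eqref{eq:mom}.

Take a grid in $[-T,0]$ with mesh $\lceil n/\delta\rceil$ and a grid in $[0,\min(2\delta,1)]$ with mesh $n/T$, including the endpoints. They define $O(k^4)$ rectangles. By \eqref{eq:mom} and Markov's inequality, all of these satisfy \eqref{eq:rect} with $k^{0.008}$ in place of $k^{0.01}$, outside an event whose probability is $O(k^{-p})$ for every $p$. Any rectangle $I\times I'$ lies between two grid rectangles, the inner one possibly empty, whose areas differ by $O(n)$. Since $\NN$ is monotone, \eqref{eq:rect} follows for large $k$.
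\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use $\delta T=nk$, $m\sim T$ and $\delta W\sim nk^{0.9}/20$ throughout. In the first three steps we work on $\Omega_T$ with $k$ large. All bounds there have deterministic constants and are uniform in $m-T\le t\le0$, which includes every time used by the rule.

\emph{Step 1: linear statistics.} By \eqref{eq:rect} with $I'=[0,\delta)$ and summation by parts,
\begin{equation}\label{eq:size}
 |A_t|+|\lambda_t|=O(\delta k^{-0.49}),\qquad h_t^\circ=O(nk^{0.51}).
\end{equation}
Summation by parts also writes $m(A_t+\lambda_t)$ as $\sum_jc_j\sum_{r=t-j}^{t-1}\eta_r$, where the $c_j$ do not depend on $t$ and $\sum_j|c_j|=O(1)$. If $t$ changes by at most $2W$, each inner sum changes by two sums of at most $2W$ consecutive terms. These are $O(nk^{0.46})$ by \eqref{eq:rect}. Hence
\begin{equation}\label{eq:slow}
 A_t+\lambda_t=A_s+\lambda_s+O(\delta k^{-0.54})\qquad\text{if }|t-s|\le2W.
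\end{equation}

\emph{Step 2: a Bahadur representation} (compare \cite{Bahadur}). Suppose that $|u-\delta|\le\delta k^{-0.48}$. Applying \eqref{eq:rect} to the interval between $u$ and $\delta$ gives
\begin{equation}\label{eq:local}
 \NN(I,[0,u])=|I|u+\sum_{r\in I}\eta_r+O(nk^{0.27}),
\end{equation}
and the same holds for $[0,u)$. By \eqref{eq:invert} and \eqref{eq:size}, it follows that
\begin{equation}\label{eq:bahadur}
 \pi(Q_t(x))=x-A_t+O(\delta k^{-0.73})\qquad\text{if }x-\delta=O(\delta k^{-0.49}).
\end{equation}
In particular \eqref{eq:local} applies to $u=\pi(Q_t(\delta))$. It shows that the partial sums in $j$ of $\widehat\eta_{t,j}-\eta_{t-j}-(u-\delta)$ are $O(nk^{0.27})$. By \eqref{eq:sums}, the constant $u-\delta$ contributes nothing to $\widehat\lambda_t$ and at most $1$ to $h_t$. Summation by parts therefore gives
\begin{equation}\label{eq:plug}
 \widehat\lambda_t=\lambda_t+O(\delta k^{-0.73}),\qquad h_t=h^\circ_t+O(nk^{0.27}).
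\end{equation}
The truncation of $h_t$ is inactive, by \eqref{eq:size} and $H\ge nk^{0.9}/80$. A second use of \eqref{eq:bahadur} yields
\begin{equation}\label{eq:qexp}
 \pi(q_t)=\delta-A_t-\lambda_t^+-\epsilon+O(\delta k^{-0.73}).
\end{equation}

\emph{Step 3: the first check holds.} Fix a time $s$ as in (C1), and put $u=\delta-A_s-\lambda_s-\epsilon/2$. Recall that $\epsilon=\delta k^{-0.52}$ and $n\le W$. By \eqref{eq:slow} and \eqref{eq:qexp}, we have $\pi(q_{r+1-n})\le u$ for $s-W\le r<s$. Thus \eqref{eq:local} gives
$$\sum_{r=s-W}^{s-1}e_r\le\delta W-W(A_s+\lambda_s)-\frac{W\epsilon}2+\sum_{r=s-W}^{s-1}\eta_r+O(nk^{0.27}).$$
On the other hand, \eqref{eq:cob}, \eqref{eq:slow} and \eqref{eq:plug} give
$$h_s-h_{s-W}=\sum_{r=s-W}^{s-1}\eta_r-W(A_s+\lambda_s)+O(nk^{0.36}).$$
Since $W\epsilon\ge nk^{0.38}/20$, the time $s$ is not flagged. Hence $b^*=q_{1-n}$ on $\Omega_T$.

\emph{Step 4: the exceptional event.} We always have $\pi(b^*)\le\pi(Q_{1-n}(\delta))$. Let $2\le y\le1/\delta$. By \eqref{eq:invert}, the event $\pi(Q_{1-n}(\delta))>y\delta$ requires a count with mean $y\delta m$ to be at most $\delta m$. By \eqref{eq:mom}, this has probability at most $C_py^{-p/2}$. So $\pi(b^*)/\delta$ is bounded in every $L^p$. By (R2) and summation by parts, so are $A_{1-n}/s_T$ and $\lambda_{1-n}/s_T$. Since $\delta/s_T=O(\sqrt k)$, the Cauchy--Schwarz inequality shows that $\Omega_T^c$ contributes negligibly to all moments. With \eqref{eq:qexp} we obtain, for every $p$,
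$$\big\|\delta-\pi(b^*)-A_{1-n}-\lambda_{1-n}^+\big\|_p=o(s_T).$$

Finally, (R2), stationarity and summation by parts show that $(A_{1-n},\lambda_{1-n})/s_T$ converges in distribution to the pair of Wiener integrals of $1$ and $6x-3$ over $[0,1]$. These functions are orthogonal, with squared norms $1$ and $3$. The limit is therefore $(N_1,\sqrt3N_2)$, and the moment bounds give convergence of moments.
\end{proof}

It remains to prove the lower bound. We first turn safety into a pointwise inequality. The construction is that of a sub-action in ergodic optimisation, see \cite{Jenkinson}.

\begin{lemm}\label{lem:potential}
Let $n=d=1$ and $Z=X$, and let $\hb$ be safe. Let $\phi(z_{-T},\dots,z_0)$ be the probability, over the randomisation of the rule, that $z_0>\hb(z_{-T},\dots,z_{-1})$. There is a universally measurable function $u:\R^T\to[0,\delta T]$ such that, for every $M\ge1$ and every real sequence $z$,
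$$\Sigma(z):=\sum_{i=0}^{M-1}\big(\delta-\phi(z_{i-T},\dots,z_i)\big)+u(z_{-T},\dots,z_{-1})-u(z_{M-T},\dots,z_{M-1})$$
lies in $[0,\delta M+\delta T]$.
\end{lemm}

\begin{proof}
Repeat $z_{-T},\dots,z_{j-1}$ periodically with a uniform phase. This process is stationary, so safety and $\phi\ge0$ give
$$\sum_{i=0}^{j-1}\phi(z_{i-T},\dots,z_i)\le\delta(T+j).$$
Consequently
$$u(z_{-T},\dots,z_{-1}):=\sup_{j\ge0}\ \sup_{z_0,\dots,z_{j-1}}\ \sum_{i=0}^{j-1}\big(\phi(z_{i-T},\dots,z_i)-\delta\big)$$
lies in $[0,\delta T]$. Each set $\{u>c\}$ is a countable union of projections of Borel sets, so $u$ is universally measurable. Restricting the supremum to continuations which begin with the given $z_0,\dots,z_{M-1}$ shows that $\Sigma\ge0$. The upper bound is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: reduction to $n=1$.} Given any stationary real process $X'$, put $X_{J'+ni}=\exp(X'_i)$ and $X_t=0$ at all other times, with $J'$ independent and uniform on $\{0,\dots,n-1\}$. Then $X$ is stationary and $Z_0=\exp(X'_0)$. The record is a function of $J'$ and $X'_{-T'},\dots,X'_{-1}$, where $T'=\lceil T/n\rceil$. So $\log\hb^{\,+}$ is a safe rule for $X'$ with lifetime $1$ and record length $T'$. In view of \eqref{eq:stormvar}, it suffices to treat $n=1$ and $Z=X$, with the supremum taken over i.i.d.\ real sequences with a continuous distribution. From now on $k=\delta T$.

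\emph{Step 2: local trends.} Put
$$v=\delta(1-\delta),\qquad\Delta=(vT)^{-1/2},\qquad M=\lceil1/\delta\rceil,\qquad\chi_t=\sqrt3\,(1+2t/T).$$
Then $s_T=v\Delta$, the number $\Delta$ is of order $k^{-1/2}$, and $M/T\to0$. Sums over $t$ below run over $-T\le t<M$. Note that $T^{-1}\sum_t\chi_t\to0$ and $T^{-1}\sum_t\chi_t^2\to1$.

Let $\varepsilon_t$ be i.i.d.\ with density $ve^{-\rho(z)}$, where $\rho(z)=z^+-\delta z$. Their tail function $\pi_0$ satisfies $\pi_0(0)=\delta$. Let $\theta$ be independent and uniform on $[-T^3,T^3]$. For fixed $a,c\in\R$, let $\PP_{a,c}$ be the joint law of $\theta$, the randomisation of the rule, and
$$Z_t=\theta+d_t+\varepsilon_t,\qquad d_t=\Delta(a+c\chi_t),\qquad -T\le t<M.$$
Write $\PP=\PP_{0,0}$, and define
$$\nu_1(\theta)=\Delta\sum_t\big(\1(Z_t>\theta)-\delta\big),\qquad\nu_2(\theta)=\Delta\sum_t\chi_t\big(\1(Z_t>\theta)-\delta\big).$$
Under $\PP$, the pair $(\nu_1,\nu_2)$ converges in distribution to $(N_1,N_2)$ by Lindeberg's theorem.

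For $z\ne0$ we have the elementary identity (compare \cite{Knight})
$$\rho(z)-\rho(z-d)=d\big(\1(z>0)-\delta\big)-|d-z|\,\1(z\text{ lies between $0$ and }d).$$
The likelihood ratio $L_{a,c}=d\PP_{a,c}/d\PP$ is therefore
$$L_{a,c}=\exp(a\nu_1+c\nu_2-R_{a,c}).$$
Under $\PP$, the remainder $R_{a,c}$ is a sum of independent terms in $[0,|d_t|]$ with means $\frac12vd_t^2(1+O(\Delta))$. Its mean tends to $(a^2+c^2)/2$, and its variance is $O(\Delta)$. By Theorem~\ref{thm:bern}, for each $\gamma>0$ there is a $\gamma'>0$ such that
\begin{equation}\label{eq:lan}
 \PP\big(|R_{a,c}-(a^2+c^2)/2|>\gamma\big)=O\big(e^{-\gamma'\sqrt k}\big).
\end{equation}
Since $R_{a,c}\ge0$, for each fixed $q\ge1$ and large $k$ we also have
\begin{equation}\label{eq:Lq}
 \E[L_{a,c}^q]\le\prod_t\E\big[e^{qd_t(\1(\varepsilon_t>0)-\delta)}\big]\le\exp\Big(q^2v\sum_td_t^2\Big)=O(1).
\end{equation}

Put $\xi(\theta)=(\hb-\theta)/\Delta$ and $\Gamma(x)=(\delta-\pi_0(\Delta x))/(v\Delta)$. Under $\PP$ and given $\theta$, the data are i.i.d.\ and the normalised error is $\Gamma(\xi)$. The supremum in the theorem is thus at least $\E|\Gamma(\xi)|^p$. Pass to a subsequence along which this expectation tends to its lower limit, which we may assume to be finite.

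We have $\Gamma(0)=0$ and $\Gamma'(x)=e^{-\rho(\Delta x)}$. So $\Gamma$ is increasing and $1$-Lipschitz, and it converges locally uniformly to the identity. It follows that $\xi$ is asymptotically tight. Along a further subsequence, $(\xi,\nu_1,\nu_2)$ converges in distribution to some $(Y,N_1,N_2)$. By Fatou's lemma $\E|Y|^p\le\lim\E|\Gamma(\xi)|^p<\infty$, and it remains to bound $\E|Y|^p$ from below.

\emph{Step 3: $N_1$ is independent of $(Y-N_1,N_2)$.} This is the usual argument behind the convolution theorem \cite[Chapter 8]{vdV}. Computing means and variances under $\PP$ gives
$$\nu_1(\theta-a\Delta)-\nu_1(\theta)\to a,\qquad\nu_2(\theta-a\Delta)-\nu_2(\theta)\to0$$
in probability, the variances being $O(\Delta)$. Also $\xi(\theta-a\Delta)=\xi(\theta)+a$. The law of $(\theta,Z)$ under $\PP_{a,0}$ is within $o(1)$ in total variation of the law of $(\theta-a\Delta,Z)$ under $\PP$. Hence $(\xi-\nu_1,\nu_2)$ has the same limit law under $\PP_{a,0}$ as under $\PP$. By \eqref{eq:lan} and \eqref{eq:Lq}, this means that
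$$\E\big[f(Y-N_1,N_2)\,e^{aN_1-a^2/2}\big]=\E\big[f(Y-N_1,N_2)\big]$$
for all bounded continuous $f$ and all $a$. Uniqueness of Laplace transforms gives the claimed independence.

\emph{Step 4: safety forces $\E[Y\mid N_2]\ge\sqrt3N_2$.} Let $\Sigma=\Sigma(Z)$ be as in Lemma~\ref{lem:potential}, so that $0\le\Sigma\le k+2$. Under $\PP_{0,c}$, shifting time by $i\le M$ amounts to adding $2\sqrt3c\Delta i/T$ to $\theta$. This changes the law by $O(T^{-3})$ in total variation. Since $\chi_0=\sqrt3$, we get
\begin{align*}
 \E_{0,c}[\Sigma]&=M\big(\delta-\PP_{0,c}(Z_0>\hb)\big)+O(T^{-2})\\
 &=Mv\Delta\,\E\big[L_{0,c}\,\Gamma(\xi-\sqrt3c)\big]+O(T^{-2}).
\end{align*}
The factor $Mv\Delta$ is of order $k^{-1/2}$. The variables $\Gamma(\xi-\sqrt3c)$ are bounded in $L^p$ with $p>1$, so \eqref{eq:Lq} and H\"older's inequality make the last integrand uniformly integrable. Write $f_c(x)=e^{cx-c^2/2}$. As $\E[f_c(N_2)]=1$ and $\E[f_c(N_2)N_2]=c$, we obtain
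\begin{equation}\label{eq:slack}
 \frac{\E[L_{0,c}\Sigma]}{Mv\Delta}\longrightarrow\E\big[f_c(N_2)(Y-\sqrt3N_2)\big].
\end{equation}

Let $f=\sum_ja_jf_{c_j}$ be a finite sum which is non-negative on $\R$. The coefficients $a_j$ may have either sign. Fix $\gamma>0$, and put
$$a_j'=a_j+\gamma|a_j|,\qquad L=\sum_ja'_jL_{0,c_j}.$$
Suppose that $|L_{0,c_j}/f_{c_j}(\nu_2)-1|\le\gamma/(1+\gamma)$ for all $j$. Since $|a_j'|\le(1+\gamma)|a_j|$, we then have
$$L\ge\sum_j\big(a'_j-\gamma|a_j|\big)f_{c_j}(\nu_2)=f(\nu_2)\ge0.$$
By \eqref{eq:lan}, $\PP(L<0)$ is therefore exponentially small in $\sqrt k$. The pointwise bounds on $\Sigma$ and \eqref{eq:Lq} give
$$\E[L\Sigma]\ge-(k+2)\,\|L\|_2\,\PP(L<0)^{1/2}=-o(k^{-1/2}).$$
Apply \eqref{eq:slack} to each term of $L$, and then let $\gamma\to0$. We find that
\begin{equation}\label{eq:dual}
 \E\big[f(N_2)(Y-\sqrt3N_2)\big]\ge0.
\end{equation}

Let $p'$ be the exponent conjugate to $p$. By duality and uniqueness of Laplace transforms, the span of the $f_c$ is dense in $L^{2p'}$ of the standard normal law. This span is closed under products, and the squares of its elements are dense among the non-negative functions in $L^{p'}$. So \eqref{eq:dual} holds for every bounded Borel function $f\ge0$, which proves the claim.

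\emph{Step 5: conclusion.} The function $\Psi(y)=\E|N_1+y|^p$ is even and convex, hence non-decreasing in $|y|$. Let $\mu=\E[Y-N_1\mid N_2]=\E[Y\mid N_2]$. By Step 4, $|\mu|\ge\sqrt3N_2^+$. Step 3 and Jensen's inequality now give
\[
 \E|Y|^p=\E[\Psi(Y-N_1)]\ge\E[\Psi(\mu)]\ge\E\big[\Psi(\sqrt3N_2^+)\big]=\E\big|N_1+\sqrt3N_2^+\big|^p.\qedhere
\]
\end{proof}

\begin{rem}
The negative coefficients in Step 4 are needed for the sharp constant. Ordinary mixtures of linear trends only give $\E[f_c(N_2)Y]\ge\sqrt3c$ for all $c$. These inequalities are satisfied by $Y=N_1+\sqrt3e^{N_2-3/2}$, whose second moment is $1+3/e<5/2$.
\end{rem}

\end{document}
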